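# The Error of the Laplace Method for Under-Determined Bayesian Experimental Designs When the Rank Is Not Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [1], Long, Scavino, Tempone and Wang derived a Laplace formula for the expected information gain of an under-determined model observed $M$ times in Gaussian noise. They assumed a Jacobian of constant rank and stated a remainder of order $1/M$. In this work we allow the rank to drop. We first bound the error from both sides, for every $M$, for $C^2$ models with square-integrable output and a locally Lipschitz prior. The rank need only equal $r$ almost everywhere, and the range must satisfy an $r$-dimensional covering condition, which is automatic when $r$ equals the number of outputs. The bounds give a polynomial rate for real analytic models on a box, with no condition on their singularities. We then expand the error for generic smooth models with $d$ parameters and $s\le d$ outputs, when the prior is the square of a smooth function on a closed box, for instance a uniform density. For $d-s=0,1,2,3$ the leading terms are explicit multiples of $M^{-1/4}$, $M^{-1/2}$, $M^{-3/4}$ and $M^{-1}\log M$. Their coefficients are integrals over the fold singularities of the model, and are positive under an open, nonempty condition on the model. For $d-s\ge4$ the error has exact order $1/M$.

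*Keywords:* Bayesian experimental design; Information gain; Laplace approximation; Fisher information; Fold singularity.

*AMS subject classification:* 62K05, 62B10, 41A60, 58K05

## 1. Introduction

The expected information gain of an experiment is the mutual information between the parameters and the data [2]. For identifiable regular models its large-sample expansion is classical [3, 4], and Laplace approximations turn that expansion into a fast design criterion [5]. The main theorem of [1, Theorem 4] extends the criterion to models whose level sets are manifolds of positive dimension, by applying Laplace's method across the level sets. It assumes that the Jacobian has the same rank at every parameter value.

That assumption excludes many models. A scalar output violates it as soon as it has an interior maximum, and products of parameters violate it as well. The rank drops only on a null set, so one might expect the drop to be harmless. We show that it can determine the order of the error.

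Several neighboring questions have been studied. Singular learning theory [6] expands the evidence at a fixed true parameter, whereas the information gain requires an average over true parameters arbitrarily close to the singular set. Convergence of Laplace posteriors is analyzed in [7], and finite-noise bounds on the information gain that are exact for linear Gaussian models are given in [8]. Closest to our setting, Weiner [9] proved entropy convergence theorems for inputs on smooth submanifolds, and Brosse and Dalalyan [10] expanded Gaussian-smoothed densities and their scores near boundaries and corners, for smooth positive input densities. At a rank drop, the density of the noiseless output may instead blow up or vanish. Its integrability for analytic maps was quantified by Glazer, Hendel and Sodin [11]. The effect of power singularities and zeros of a density on small-shift asymptotics is known from non-regular estimation [12] and weak-signal channel capacity [13].

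We prove two main results. Theorem 5 bounds the error of the formula of [1] from both sides, for every $M$, under assumptions (A1) and (A2) below, which allow rank drops and self-intersections. Theorem 14 computes the coefficient of the leading error term for generic smooth models on a box. In that class the remainder $O(1/M)$ always holds when there are at least four more parameters than outputs, even for a uniform prior. With three or fewer it can fail stably, even for a smooth compactly supported prior. To our knowledge, neither result has appeared before.

The proofs use three established tools: de Bruijn's identity [14], integration by parts with a regularized inverse Jacobian as in Malliavin calculus (see, e.g., [15]), and the variational bound of Barber and Agakov [16]. Section 2 derives the two-sided bound. Section 3 treats generic models, and Section 4 works out examples, including one from [1]. Three technical proofs are placed in the appendices.

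## Nomenclature

| Symbol | Meaning |
|---|---|
| $d,\ s,\ r$ | number of parameters, number of outputs, almost-sure rank |
| $M,\ \sigma$ | number of observations, and $\sigma=M^{-1/2}$ |
| $p,\ \Theta_+$ | prior density on $\Theta$, and the set $\{\theta\in\Theta:p(\theta)>0\}$ |
| $J,\ \lambda_i$ | Jacobian of the model, and its singular values in decreasing order |
| $\lambda$ | the singular value $\lambda_r$ |
| $H$ | $\sum_i\Vert\partial_iJ\Vert_F$, with the Frobenius norm |
| $\delta$ | $\min\{1,\operatorname{dist}(\theta,\mathbb R^d\setminus\Theta)\}$ |
| $\mathcal H^j$ | $j$-dimensional Hausdorff measure |
| $\varphi_\sigma,\ \varphi$ | densities of $N(0,\sigma^2\mathrm{Id}_s)$ and $N(0,1)$ |
| $\mathcal I(q)$ | Fisher information $\int\lvert\nabla q\rvert^2/q$ |
| $C,\ c$ | positive constants independent of $M$, which may change between lines |

## 2. Bounds on the error for a model of non-constant rank

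### 2.1. The model and the Laplace formula

The data are $y_i=g(\theta,\xi)+\epsilon_i$, $i=1,\dots,M$, with independent errors $\epsilon_i\sim N(0,\Sigma_\epsilon)$. We fix the design $\xi$ and replace $g$ by $\Sigma_\epsilon^{-1/2}g$. The sample mean is sufficient, so we may take the observation to be

$$Y=X+\sigma Z,\qquad X=g(\theta),\qquad Z\sim N(0,\mathrm{Id}_s).$$

Let $\mu$ be the law of $X$ and $q_\sigma=\mu*\varphi_\sigma$. The expected information gain is $I=-\mathbb E\log q_\sigma(Y)-\frac s2\log(2\pi e\sigma^2)$. We make two assumptions.

**(A1)** The set $\Theta\subset\mathbb R^d$ is open, $g\in C^2(\Theta;\mathbb R^s)$, the prior density $p$ is locally Lipschitz on $\Theta$, and $\mathbb E|X|^2<\infty$. Almost surely under the prior, $\operatorname{rank}J=r\ge1$.

**(A2)** The set $g(\Theta_+)$ lies in a closed set $K$ with the following property. For some $A\ge1$ and all $0<t'\le t$, the part of $K$ in any ball of radius $t$ can be covered by $A(t/t')^r$ balls of radius $t'$.

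If $r=s$, then (A2) holds with $K=\mathbb R^s$. It also holds when $K$ is a compact $r$-dimensional submanifold, or a closed semialgebraic or compact subanalytic set of dimension at most $r$ [17, Chapter 5]. It implies that the $\mathcal H^r$-measure of $K\cap B(x,t)$ is at most $A$ times the volume of an $r$-ball of radius $t$. Hence

$$\int_Ke^{-|x'-x|^2/t}\,d\mathcal H^r(x')\le A(\pi t)^{r/2},\qquad t>0. \tag{1}$$

By lower semicontinuity, the rank is at most $r$ throughout $\Theta_+$. Apply the constant rank theorem and the coarea formula locally on $\Theta_+\cap\{\lambda>0\}$. This shows that $\mu$ is $r$-rectifiable and that $\mu=f\,\mathcal H^r$, where

$$f(x)=\int_{g^{-1}(x)\cap\{\lambda>0\}}\frac{p}{\lambda_1\cdots\lambda_r}\,d\mathcal H^{d-r}. \tag{2}$$

The Laplace formula and its error are

$$I_L=\frac r2\log\frac M{2\pi e}+h,\qquad h=-\mathbb E\log f(X),\qquad R=I-I_L. \tag{3}$$

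This is the formula of [1, Theorem 4], evaluated on the level set with the Gauss–Newton covariance, whose determinant is $M^{-r}(\lambda_1\cdots\lambda_r)^{-2}$.

Theorems 6 and 7 of [1] also move $\Pi=\lambda_1\cdots\lambda_r$ outside the integral (2). That step adds $\mathbb E[\log\Pi-\log\mathbb E(\Pi\mid X)]$, which is independent of $M$ and is negative unless $\Pi$ is a function of $X$. We therefore keep $\Pi$ inside.

Put $n=s-r$ and $Q_\sigma=(2\pi\sigma^2)^{n/2}q_\sigma(Y)$, and define

$$F(\sigma)=I+\frac r2\log(2\pi e\sigma^2)=-\mathbb E\log Q_\sigma-\frac n2 .$$

Then $R=F(\sigma)-h$, and de Bruijn's identity [14] gives

$$\sigma F'(\sigma)=\sigma^2\mathcal I(q_\sigma)-n. \tag{4}$$

### 2.2. The small-noise limit

**Lemma 1.** *Under (A1) and (A2), $h$ is well defined in $[-\infty,\infty)$, and $\limsup_{\sigma\to0}F(\sigma)\le h$.*

*Proof.* For $\mu$-almost every $x$, the rescaled measures $\sigma^{-r}\mu(x+\sigma\,\cdot)$ converge vaguely to $f(x)\mathcal H^r$ on an $r$-plane [18, Theorem 2.83]. Let $Z_N$ be the component of $Z$ normal to this plane at $X$. Then, almost surely,

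$$\liminf_{\sigma\to0}Q_\sigma\ge f(X)e^{-|Z_N|^2/2}.$$

Let $\Lambda_\sigma=\sigma^r/\mu(B(X,\sigma))$. Restricting the convolution to $B(X,\sigma)$ gives

$$-\log Q_\sigma\le C+\tfrac12(|Z|+1)^2+\log\Lambda_\sigma .$$

For $\sigma\le1\le L$, cover $K\cap B(0,L)$ by $A(2L/\sigma)^r$ balls of radius $\sigma/2$. Each ball contributes at most $\sigma^r$ to the expectation of $\Lambda_\sigma$. Thus

$$\mathbb P(\Lambda_\sigma>u)\le A(2L)^r/u+\mathbb E|X|^2/L^2 .$$

The choice $L=u^{1/(r+2)}$ shows that $\log^+\Lambda_\sigma$ is uniformly integrable. Since $\Lambda_\sigma$ converges to a constant multiple of $1/f(X)$, we get $\mathbb E\log^+(1/f(X))<\infty$. The reverse Fatou lemma and $\mathbb E|Z_N|^2=n$ now give the claim. □

### 2.3. A lower bound from the geometry of the range

**Definition 1.** A Borel function $\rho:K\to[0,\infty)$ is a *flatness radius* if the following holds whenever $\rho(x)>0$. There are an $r$-dimensional subspace $T$ and a $C^1$ map $\gamma:T\cap B(0,\rho(x))\to T^\perp$ such that

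$$\|D\gamma(u)\|\le|u|/\rho(x),\qquad K\cap B(x,\rho(x))\subset\{x+u+\gamma(u)\}.$$

A compact embedded $r$-dimensional $C^2$ submanifold has a positive constant flatness radius. In general $\rho$ may vanish at cusps and self-intersections.

**Lemma 2.** *Under (A1) and (A2), every flatness radius satisfies*

$$R\ge-C\,\mathbb E\min\{1,\sigma^2/\rho(X)^2\},$$

*where $C$ depends only on $s$ and $A$. If $r=s$, then $R\ge0$.*

*Proof.* We may assume $h>-\infty$. Let $\bar q$ be the convolution of $\varphi_\sigma$ with $\mathcal H^r|_K$, and let $\bar Q=(2\pi\sigma^2)^{n/2}\bar q(Y)$. We have

$$\mathbb E\frac{Q_\sigma}{f(X)\bar Q}\le\int\frac{q_\sigma(y)}{\bar q(y)}\int_K\varphi_\sigma(y-x)\,d\mathcal H^r(x)\,dy=1 .$$

Jensen's inequality therefore gives $-R\le\mathbb E\log\bar Q+n/2$. If $r=s$, we take $K=\mathbb R^s$, so that $\bar Q=1$ and $R\ge0$.

In general, condition on $X=x$ and put $\eta=\min\{1,\sigma/\rho(x)\}$. Take $T$ from Definition 1, or any $r$-plane if $\rho(x)=0$. Let $Z_N$ be the projection of $Z$ on $T^\perp$, and write $x'-x=u+w$ with $u\in T$ and $w\in T^\perp$. Jensen's inequality and a Gaussian integration yield

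$$\begin{aligned}
\mathbb E\log\bar Q+\frac n2
&\le\frac{n\eta}2+\log\mathbb E\big[\bar Q\,e^{(1-\eta)|Z_N|^2/2}\big]\\
&=\frac n2\big(\eta-\log(1+\eta)\big)+\log\int_K\frac{e^{-|u|^2/(4\sigma^2)-\eta|w|^2/(2(1+\eta)\sigma^2)}}{(4\pi\sigma^2)^{r/2}}\,d\mathcal H^r(x')\\
&\le\frac{n\eta^2}4+\log\int_K\frac{e^{-(|u|^2+\eta|w|^2)/(4\sigma^2)}}{(4\pi\sigma^2)^{r/2}}\,d\mathcal H^r(x').
\end{aligned}$$

If $\eta=1$, the last integral is at most $A$ by (1). If $\eta<1$, we split it at the ball $B(x,\rho(x))$.

Inside the ball, the area element of the graph is at most $(1+|u|^2/\rho^2)^{r/2}\le1+2^r|u|^2/\rho^2$. This part is therefore at most $1+2^{r+1}r\eta^2$.

Outside the ball, the numerator is at most $e^{-1/(8\eta)}e^{-\eta|x'-x|^2/(8\sigma^2)}$. By (1), this part is at most $A(2/\eta)^{r/2}e^{-1/(8\eta)}\le C\eta^2$.

In all cases the conditional expectation is at most $C\eta^2$. Averaging over $x$ completes the proof. □

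### 2.4. Regularized integration by parts

For a locally Lipschitz field $W:\Theta\to\mathbb R^{d\times s}$, let $W_i\in\mathbb R^s$ denote its $i$th row, written as a column. Set

$$\operatorname{div}_pW=\sum_i(\partial_iW_i+W_i\,\partial_i\log p),\qquad S=(\mathrm{Id}-JW)^TZ-\sigma\operatorname{div}_pW .$$

**Lemma 3.** *Assume (A1), that $JW$ is bounded, and that $\mathbb E|\operatorname{div}_pW|^2<\infty$. Suppose there are compactly supported Lipschitz functions $\zeta_j:\Theta\to[0,1]$ with $\zeta_j\to1$ pointwise and $\mathbb E|W^T\nabla\zeta_j|\to0$. Then, for every Borel set $B\subset\mathbb R^s$,*

$$\sigma^2\int_B\frac{|\nabla q_\sigma|^2}{q_\sigma}\le\mathbb E\big[\mathbf 1_{\{Y\in B\}}|S|^2\big]. \tag{5}$$

*Proof.* Let $\phi\in C_c^\infty(\mathbb R^s)$. Integrating by parts in $\theta$ with the cutoff $\zeta_j$ and letting $j\to\infty$ gives

$$\mathbb E[(JW)^T\nabla\phi(Y)]=-\mathbb E[\phi(Y)\operatorname{div}_pW].$$

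Integrating by parts in $Z$ gives

$$\mathbb E[(\mathrm{Id}-JW)^T\nabla\phi(Y)]=\sigma^{-1}\mathbb E[\phi(Y)(\mathrm{Id}-JW)^TZ].$$

Adding the two identities shows that $-\sigma\nabla\log q_\sigma(Y)=\mathbb E[S\mid Y]$. The conditional Jensen inequality gives (5). □

**Lemma 4.** *Under (A1), for every $\sigma>0$,*

$$\sigma^2\mathcal I(q_\sigma)-n\le\mathbb E\left[\frac{(r+18H^2)\,\sigma^2}{\lambda^4+\sigma^2}+\big(r+4+4\delta^2|\nabla\log p|^2\big)\frac{2\sigma^2}{\lambda^2\delta^2+\sigma^2}\right]. \tag{6}$$

*Proof.* We may assume that the right side is finite. Define

$$G=(JJ^T+\sigma\,\mathrm{Id})^{-1},\qquad \tilde G=(J^TJ+\sigma\,\mathrm{Id})^{-1},\qquad V=J^TG,\qquad \ell=(\lambda^2+\sigma)^{1/2}.$$

We work at points of $\Theta_+$ where the rank is $r$. There $\|V\|\le1/\ell$. For any partial derivative, denoted by a dot,

$$\dot V=\sigma\tilde G\dot J^TG-V\dot JV .$$

In the singular bases of $J$, with $\lambda_i=0$ for $i>r$, the first term has entries

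$$\frac{\sigma\dot J_{ji}}{(\lambda_i^2+\sigma)(\lambda_j^2+\sigma)} .$$

All minors of order $r+1$ vanish near the point, so $\dot J_{ji}=0$ when both indices exceed $r$. Every other entry is at most $|\dot J_{ji}|/\ell^2$ in absolute value. Therefore

$$\|\dot V\|_F\le2\|\dot J\|_F/\ell^2,\qquad\Big|\sum_i\partial_iV_i\Big|\le2H/\ell^2 .$$

Take $W=\chi V$ with $\chi=\min\{1,\delta\ell/\sigma\}$, and put $m=\min\{1,\sigma/(\delta\ell)\}$. The matrix $JW$ is symmetric, with eigenvalues $\chi\lambda_i^2/(\lambda_i^2+\sigma)$. Since $m=1$ wherever $\chi<1$,

$$\|\mathrm{Id}-JW\|_F^2\le n+r\sigma^2/\ell^4+rm^2 .$$

Almost everywhere, $|\nabla\delta|\le1$ and $|\nabla\ell|\le H$. Hence

$$\sigma|\nabla\chi|/\ell\le\mathbf 1_{\{\delta\ell<\sigma\}}(1+\delta H/\ell)\le m+\sigma H/\ell^2 .$$

Together with $\sigma\chi/\ell=\delta m$, this gives

$$\sigma|\operatorname{div}_pW|\le3\sigma H/\ell^2+(1+\delta|\nabla\log p|)\,m .$$

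Now use

$$\mathbb E[|S|^2\mid\theta]=\|\mathrm{Id}-JW\|_F^2+\sigma^2|\operatorname{div}_pW|^2,$$

together with $\ell^4\ge\lambda^4+\sigma^2$ and $m^2\le2\sigma^2/(\lambda^2\delta^2+\sigma^2)$. It follows that $\mathbb E|S|^2-n$ is at most the right side of (6).

It remains to supply the cutoffs for Lemma 3. Let

$$\zeta_j=\min\{1,(j\delta-1)_+\}\,\min\{1,(j-|\theta|)_+\}.$$

Since $\|W\|\le\delta/\sigma$,

$$\mathbb E|W^T\nabla\zeta_j|\le\sigma^{-1}\big(2\,\mathbb P(\delta<2/j)+\mathbb P(|\theta|>j-1)\big)\to0 .\qquad\square$$

### 2.5. The two-sided bound and its consequences

**Theorem 5.** *Assume (A1) and (A2), and let $\rho$ be a flatness radius of $K$. For every $M\ge1$,*

$$I-I_L\le\mathbb E\left[\Big(\frac r2+9H^2\Big)\log\Big(1+\frac1{M\lambda^4}\Big)+\big(r+4+4\delta^2|\nabla\log p|^2\big)\log\Big(1+\frac1{M\lambda^2\delta^2}\Big)\right], \tag{7}$$

$$I-I_L\ge-C(s,A)\;\mathbb E\min\Big\{1,\frac1{M\rho(X)^2}\Big\}. \tag{8}$$

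*If the right side of (7) is finite, then $I_L$ is finite. If $r=s$, then (A2) is automatic and $I\ge I_L$.*

*Proof.* Integrate (4) from $\sigma'$ to $\sigma$ and apply Lemma 4, using

$$\int_0^\sigma\frac{2t\,dt}{b^2+t^2}=\log\Big(1+\frac{\sigma^2}{b^2}\Big).$$

This bounds $F(\sigma)-F(\sigma')$ by the right side of (7). Letting $\sigma'\to0$ and using Lemma 1 proves (7) and the finiteness claim. The lower bounds are Lemma 2. □

The first consequence is a sufficient condition for the remainder stated in [1]. It follows from $\log(1+x)\le x$.

**Corollary 6.** *Under (A1) and (A2), $R=O(1/M)$ whenever*

$$\mathbb E\big[(1+H^2)\lambda^{-4}+(\delta^{-2}+|\nabla\log p|^2)\lambda^{-2}+\rho(X)^{-2}\big]<\infty .$$

*The last term may be omitted if $r=s$.*

For analytic models, no condition on the singularities is needed to obtain some polynomial rate.

**Corollary 7.** *Let $\Theta$ be a bounded open subanalytic set, such as a box. Let $g$ be nonconstant and real analytic on a connected neighborhood of $\overline\Theta$, with maximal rank $r$. Suppose that $p$ is locally Lipschitz and that $p\,(1+\delta^2|\nabla\log p|^2)$ is bounded. Then $I_L$ is finite and $R=O(M^{-\beta})$ for some $\beta>0$.*

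*Proof.* The rank is $r$ almost everywhere, and $K=g(\overline\Theta)$ is compact and subanalytic of dimension at most $r$. Thus (A1) and (A2) hold.

Call $t\in(0,1]$ admissible at $x\in K$ if, for some $r$-plane $T$, the set

$$K\cap\{x+u+w:\ u\in T,\ w\in T^\perp,\ |u|<t,\ |w|<t\}$$

is the graph of a $C^1$ map $\gamma$ over $\{|u|<t\}$ with $\|D\gamma(u)\|\le|u|/t$. Let $\rho(x)$ be half the supremum of the admissible values, or zero if there are none. This is a flatness radius. It is defined by a first-order formula, so it is globally subanalytic. It is positive wherever $K$ is locally an $r$-dimensional $C^2$ manifold, and hence outside a set of dimension less than $r$ [19]. Therefore $\rho(X)>0$ almost surely.

If $\phi$ is a globally subanalytic function on a bounded set, then $\operatorname{vol}\{0<\phi\le u\}=O(u^c)$ for some $c>0$. Indeed, this volume tends to zero, and by [20] it is a polynomial in subanalytic functions of $u$ and their logarithms. Consequently $\lambda$, $\lambda\delta$ and $\rho\circ g$ have integrable negative powers of some small order on the sets where they are positive. Apply $\min\{1,x\}\le x^\beta$ and $\log(1+x)\le x^\beta/\beta$, valid for $0<\beta\le1$, in Theorem 5. □

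The next consequence covers unbounded priors, such as Gaussian ones.

**Corollary 8.** *Let $\Theta=\mathbb R^d$ with $d\ge s$, let $g_0$ be $C^2$, and let $p$ be locally Lipschitz. Assume that*

$$\mathbb E\big[|g_0|^2+|\theta|^2+H^2+|\nabla\log p|^2\big]<\infty .$$

*For almost every $L\in\mathbb R^{s\times d}$, the model $g=g_0+L\theta$ has $r=s$. It satisfies $R=O(1/M)$ if $d-s\ge4$, and $R=O(M^{-\beta})$ for every $\beta<(d-s+1)/4$ otherwise.*

*Proof.* Let $k=d-s+1$. If an $s\times d$ matrix has smallest singular value at most $u$, then one of its rows lies within $\sqrt s\,u$ of the span of the others. That span has codimension at least $k$. So, for $L$ in a fixed ball, the set $\{L:\lambda_s(J_0+L)\le u\}$ has volume at most $Cu^k$, uniformly in the matrix $J_0$.

The function $H$ does not depend on $L$. By Fubini's theorem, for $0<\beta\le1$ with $4\beta<k$ and for almost every $L$,

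$$\mathbb E\big[(1+H^2+|\nabla\log p|^2)\lambda^{-4\beta}\big]<\infty .$$

Use $\log(1+x)\le x^\beta/\beta$ and $\lambda^{-2\beta}\le1+\lambda^{-4\beta}$ in (7), for countably many values of $\beta$. □

Theorem 5 also controls the choice of design. Suppose that (A1) holds with $r=s$ for every design. If $\hat\xi$ maximizes $I_L$ and $\xi^*$ maximizes $I$, then $I(\hat\xi)\ge I_L(\hat\xi)\ge I_L(\xi^*)$. Hence $I(\xi^*)-I(\hat\xi)$ is at most the right side of (7), evaluated at $\xi^*$ alone.

## 3. The leading term of the error for a generic model

Throughout this section, $d\ge s$ and $k=d-s+1$. We take $\Theta=(0,1)^d$, to which any box can be rescaled. The model $g$ is smooth near $\overline\Theta$, and $p=\psi^2$ on $\Theta$ with $\psi$ smooth near $\overline\Theta$. Uniform and truncated Gaussian priors are included, as are priors that vanish near the boundary.

### 3.1. Folds and generic models

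Faces of the cube are taken relatively open, and $\Theta$ itself counts as a face. A point of $\overline\Theta$ is *critical* if the restriction of $g$ to its face is not a submersion there.

A point $\theta\in\Theta$ is a *fold* if $\operatorname{rank}J=s-1$ and the quadratic form

$$\mathsf H=(e\cdot D^2g)|_{\ker J}$$

is nondegenerate, where $e$ is a unit normal to the range of $J$. The kernel has dimension $k$. The fold is *definite* if $\mathsf H$ is positive or negative definite. Let

$$\mathcal N=\{(e,\theta)\in\mathbb S^{s-1}\times\Theta:\ J(\theta)^Te=0\}.$$

**Definition 2.** The model is *generic* if the following conditions hold.

**(G1)** For every face $\mathcal F$ and every $\mathcal A\subset\{1,\dots,d\}$, zero is a regular value of $(e,\theta)\mapsto(e\cdot\partial_ig(\theta))_{i\in\mathcal A}$ on $\mathbb S^{s-1}\times\mathcal F$.

**(G2)** For $\mathcal H^{s-1}$-almost every $(e,\theta)\in\mathcal N$, the point $\theta$ is a fold and is the only critical point with value $g(\theta)$.

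By (G1), $\mathcal N$ is a manifold of dimension $s-1<d$, so (A1) holds with $r=s$. Cusps and higher singularities are permitted.

**Lemma 9.** *For every smooth $g_0$ and almost every polynomial map $P$ of degree at most three, $g_0+P$ is generic.*

The proof is given in Appendix A.

Let $\mathcal E$ be the set of values $y$ whose level set contains exactly one critical point, that point being a definite fold in $\Theta_+$. Define $\mathcal E'$ in the same way for indefinite folds. For $y\in\mathcal E$, with corresponding fold $\theta$, put

$$a(y)=\frac{(2\pi)^{k/2}}{\Gamma(k/2)}\,\frac{p(\theta)}{\lambda_1(\theta)\cdots\lambda_{s-1}(\theta)\,|\det\mathsf H|^{1/2}},\qquad b(y)=f(y). \tag{9}$$

Here $f(y)$ is the pointwise value of (2). Thus $b$ is the density contributed by the other parameter values with the same output. Let $\mathcal E_0=\{y\in\mathcal E:b(y)=0\}$.

### 3.2. Localization of the Fisher information

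Let $D$ be the diagonal matrix with entries $D_i=\theta_i(1-\theta_i)$, and let $\hat\lambda$ be the smallest singular value of $JD^{1/2}$. It vanishes exactly at the critical points, which therefore form a compact set.

**Lemma 10.** *Under (G1), there is a finite measure $\mathfrak n$ on $\mathcal N$, absolutely continuous with respect to $\mathcal H^{s-1}$, such that*

$$\limsup_{u\to0}u^{-k}\int_{\{\hat\lambda\le u\}}w\,d\theta\le\int_{\mathcal N}w(\theta)\,d\mathfrak n$$

*for every bounded upper semicontinuous $w\ge0$ on $\overline\Theta$.*

The proof is given in Appendix B.

Define $\omega_\alpha(\sigma)=\sigma^\alpha$ for $0<\alpha<2$, and $\omega_2(\sigma)=\sigma^2\log(1/\sigma)$. For a given $\alpha$, introduce the measures

$$\nu_\sigma(dy)=\frac{\sigma^2}{\omega_\alpha(\sigma)}\,\frac{|\nabla q_\sigma(y)|^2}{q_\sigma(y)}\,dy .$$

**Lemma 11.** *Let $g$ be generic. If $k\ge5$, then $\mathcal I(q_\sigma)$ is bounded as $\sigma\to0$. If $k\le4$ and $\alpha=k/2$, then the measures $\nu_\sigma$ are bounded and tight as $\sigma\to0$, and every weak limit is concentrated on $\mathcal E\cup\mathcal E'$.*

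*Proof.* We use Lemma 3 with a field that is tangent to the faces:

$$W=DJ^TG,\qquad G=(JDJ^T+\sigma\,\mathrm{Id})^{-1},\qquad \ell^2=\hat\lambda^2+\sigma .$$

Its rows are $W_i=D_iG\,\partial_ig$. The cutoffs $\zeta_j=\prod_i\min\{1,(jD_i-1)_+\}$ are admissible, because $W_i$ contains the factor $D_i$. We have $\mathrm{Id}-JW=\sigma G$ and

$$\|G\|=\ell^{-2},\qquad\|GJD^{1/2}\|\le\ell^{-1},\qquad\|D^{1/2}J^TGJD^{1/2}\|\le1 .$$

Writing $\mathbf e_i$ for the $i$th coordinate vector, differentiation gives

$$\begin{aligned}\partial_iW_i={}&G\,\partial_i(D_i\partial_ig)-G(\partial_iJ)(DJ^TGJD)\mathbf e_i\\&-(GJD)(\partial_iJ)^T(GJD)\mathbf e_i-D_i'\,G\,\partial_ig\;(D_i\,\partial_ig^TG\,\partial_ig).\end{aligned}$$

Each term is $O(\ell^{-2})$. Also $p\,|W^T\nabla\log p|^2\le4|\nabla\psi|^2\ell^{-2}$. Consequently,

$$p\,|S|^2\le C(1+|Z|^2)\,(p+\hat\lambda^2+\sigma)\min\{1,\sigma^2\hat\lambda^{-4}\}. \tag{10}$$

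For $w$ as in Lemma 10,

$$\int_\Theta w\min\{1,\sigma^2\hat\lambda^{-4}\}\,d\theta=4\sigma^2\int_{\sqrt\sigma}^\infty u^{-5}\int_{\{\hat\lambda\le u\}}w\,d\theta\,du .$$

If $k\ge5$, this is $O(\sigma^2)$, which proves the first claim. If $k\le4$, it is at most $\omega_\alpha(\sigma)\big(4\int w\,d\mathfrak n+o(1)\big)$.

Let $k\le4$, let $B\subset\mathbb R^s$ be closed, and let $B_\varepsilon$ be its closed $\varepsilon$-neighborhood. The event $Y\in B$ implies $X\in B_\varepsilon$ or $|Z|>\varepsilon/\sigma$. By (10) and independence, the second event contributes $o(\omega_\alpha)$ to (5). For the first event, take $w=(p+\hat\lambda^2)\mathbf 1_{g^{-1}(B_\varepsilon)}$. The additional term $\sigma$ in (10) contributes $o(\omega_\alpha)$, and $\hat\lambda=0$ on $\mathcal N$. Letting $\varepsilon\to0$, we obtain

$$\limsup_{\sigma\to0}\nu_\sigma(B)\le\bar\nu(B):=C\int_{\mathcal N\cap\{g(\theta)\in B\}}p\,d\mathfrak n .$$

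The measure $\bar\nu$ is finite and compactly supported, which gives boundedness and tightness. Applying the inequality to shrinking neighborhoods of $B$ shows that every weak limit is at most $\bar\nu$. By (G2), $\bar\nu$ is concentrated on $\mathcal E\cup\mathcal E'$. □

### 3.3. The contribution of a fold

For $\alpha>0$, let

$$\Phi_\alpha(w)=\int_0^\infty u^{\alpha-1}\varphi(w-u)\,du,\qquad c_\alpha=\int_{\mathbb R}\frac{\Phi_\alpha'(w)^2}{\Phi_\alpha(w)}\,dw .$$

Thus $\Phi_1$ is the standard normal distribution function. The constant $c_\alpha$ is positive, and it is finite for $\alpha<2$ by (C.1) below. Define

$$\kappa_\alpha(a,b)=\begin{cases}c_\alpha a,&0<\alpha<1,\\[1mm]\displaystyle\int_{\mathbb R}\frac{a^2\varphi(w)^2}{a\Phi_1(w)+b}\,dw,&\alpha=1,\\[3mm]c_\alpha a\,\mathbf 1_{\{b=0\}},&1<\alpha<2,\\[1mm]a\,\mathbf 1_{\{b=0\}},&\alpha=2.\end{cases}$$

**Lemma 12.** *Let $\mu$ be any probability measure on $\mathbb R^s$, and let $x$ be the signed distance to a smooth hypersurface $\mathcal S$ through $y_0$. Suppose that near $y_0$ the measure $\mu$ has density*

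$$a\,x^{\alpha-1}\mathbf 1_{\{x>0\}}+b,$$

*where $0<\alpha\le2$ and the functions $a>0$ and $b\ge0$ are smooth. Then, in a neighborhood of $y_0$, $\nu_\sigma$ converges vaguely to $\kappa_\alpha(a,b)\,\mathcal H^{s-1}|_{\mathcal S}$.*

The proof is given in Appendix C.

**Lemma 13.** *Let $g$ be generic, $k\le4$ and $\alpha=k/2$. Every weak limit $\nu$ of $\nu_\sigma$ equals $\kappa_\alpha(a,b)\,\mathcal H^{s-1}$ on $\mathcal E$, with $a$ and $b$ given by (9). Moreover, $\nu(\mathcal E')=0$.*

*Proof.* Let $y_0\in\mathcal E\cup\mathcal E'$, with fold $\theta_0$. Near $\theta_0$, the critical set consists of folds, and $g$ embeds it as a hypersurface $\mathcal S$ tangent to the range of $J$ [21, Chapter III]. By compactness, these are the only critical points with values near $y_0$.

Use the foot point $z\in\mathcal S$ and the signed distance $x$ as coordinates near $y_0$. The map $z\circ g$ is a submersion near $\theta_0$. On each of its fibers, $x\circ g$ has a nondegenerate critical point with value zero and Hessian $\pm\mathsf H$. The Morse lemma with parameters gives coordinates $(z,v)$, with $v\in\mathbb R^k$, in which

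$$g(z,v)=(z,\mathsf q(v)),\qquad\mathsf q(v)=\sum_i\pm v_i^2 .$$

A smooth cutoff equal to one near $\theta_0$ splits $f$ as $f_1+f_2$, where $f_1$ comes from this chart. The function $f_2\ge0$ is smooth near $y_0$. Indeed, at every other point of the level set, the components of $g$ and the coordinates defining the face form part of a coordinate system. Locally, $f_2$ is therefore the integral of a smooth function over a fixed orthant.

*Definite folds.* Orient $x$ so that $\mathsf q=|v|^2$. In polar coordinates, $f_1$ equals $x^{k/2-1}\mathbf 1_{\{x>0\}}$ times a smooth even function of $\sqrt x$. That factor is a smooth function of $(z,x)$ [22].

To find its value at $x=0$, note that the coarea Jacobian of $z\circ g$ at a fold is $\lambda_1\cdots\lambda_{s-1}$. The ellipsoid $\{|\mathsf H(v,v)|/2\le x\}$ in $\ker J$ has volume

$$\frac{(2\pi x)^{k/2}}{\Gamma(k/2+1)\,|\det\mathsf H|^{1/2}} .$$

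Differentiating in $x$ gives the coefficient $a$ in (9). On $\mathcal S$, the chart contains no regular point of the level set, so $f_2=b$ there. Lemma 12 proves the first claim.

*Indefinite folds.* Here $k\ge2$. In the coordinates $(z,x)$, the Fourier transform in $x$ of the density corresponding to $f_1$ is

$$\int e^{-i\tau\mathsf q(v)}\varpi(z,v)\,dv,$$

where $\varpi$ is smooth and compactly supported. By stationary phase, this integral and its $z$-gradient are $O((1+|\tau|)^{-k/2})$. Split the frequencies at $|\tau|=1/\sigma$, multiply both parts by a cutoff equal to one on the support of $f_1$, and return to the original coordinates. Plancherel's theorem gives $f_1=f_{\rm lo}+f_{\rm hi}$ with

$$\|\nabla f_{\rm lo}\|_2^2+\sigma^{-2}\|f_{\rm hi}\|_2^2\le C\mathsf e(\sigma),\qquad\mathsf e(\sigma)=\int_{\mathbb R}\frac{\min\{\sigma^{-2},1+\tau^2\}}{(1+|\tau|)^k}\,d\tau .$$

Hence $\int_U|\nabla q_\sigma|^2\le C\mathsf e(\sigma)$ on a neighborhood $U$ of $y_0$. For $k=2,3,4$, the quantity $\mathsf e(\sigma)$ is $O(1/\sigma)$, $O(\log(1/\sigma))$ and $O(1)$, respectively.

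The function (2) is lower semicontinuous, being an increasing limit of the continuous densities obtained with cutoffs supported in the regular part of $\Theta$. For $L>0$, it follows that $q_\sigma\ge L/2$ on each compact subset of the open set $\{f>L\}$, once $\sigma$ is small. Therefore

$$\nu(U\cap\{f>L\})\le\frac CL\limsup_{\sigma\to0}\frac{\sigma^2\mathsf e(\sigma)}{\omega_\alpha(\sigma)} .$$

For $k=3,4$, the right side is zero. In these cases $f>0$ on $\mathcal E'$, because the cone $\{\mathsf q=0\}$ contains regular points of $\Theta_+$.

For $k=2$, the right side is at most $C/L$. In this case $f=\infty$ on $\mathcal E'$, because $\int_{\{\mathsf q=0\}}|\nabla\mathsf q|^{-1}d\mathcal H^1$ diverges at the origin. We let $L\to\infty$.

In every case $\nu(U\cap\mathcal E')=0$, and countably many such neighborhoods cover $\mathcal E'$. □

### 3.4. The asymptotic form of the error

**Theorem 14.** *Let $d\ge s$ and $\Theta=(0,1)^d$. Suppose that $g$ and $\psi$ are smooth near $\overline\Theta$, that $p=\psi^2$, and that $g$ is generic. Then $I_L$ is finite and, as $M\to\infty$,*

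$$I-I_L=(C_*+o(1))\,\varepsilon_M,$$

*where $\varepsilon_M$ and the finite constant $C_*$ are as follows.*

| $d-s$ | $\varepsilon_M$ | $C_*$ |
|---|---|---|
| $0$ | $M^{-1/4}$ | $2c_{1/2}\int_{\mathcal E}a\,d\mathcal H^{s-1}$ |
| $1$ | $M^{-1/2}$ | $\int_{\mathcal E}\kappa_1(a,b)\,d\mathcal H^{s-1}$ |
| $2$ | $M^{-3/4}$ | $\frac23c_{3/2}\int_{\mathcal E_0}a\,d\mathcal H^{s-1}$ |
| $3$ | $M^{-1}\log M$ | $\frac14\int_{\mathcal E_0}a\,d\mathcal H^{s-1}$ |
| $\ge4$ | $M^{-1}$ | $\frac12\mathcal I(f)$ |

*For $d-s\ge4$, the constant $C_*$ is always positive. For $d-s\le3$, it is positive whenever some vector $e$ satisfies*

$$\max_{\overline{\Theta_+}}\,e\cdot g>\max_{\partial\Theta_+}\,e\cdot g . \tag{11}$$

*Proof.* By Lemma 11, $t\,\mathcal I(q_t)$ is integrable at zero. Thus (4) shows that $F$ has a finite limit at zero. By Lemmas 1 and 2 that limit is $h$, so

$$R=\int_0^\sigma t\,\mathcal I(q_t)\,dt . \tag{12}$$

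Let $k\le4$ and $\alpha=k/2$. Lemmas 11 and 13 identify every weak limit of $\nu_\sigma$. By tightness, the total masses converge:

$$\frac{\sigma^2\mathcal I(q_\sigma)}{\omega_\alpha(\sigma)}\longrightarrow\int_{\mathcal E}\kappa_\alpha(a,b)\,d\mathcal H^{s-1}<\infty .$$

Since $\int_0^\sigma\omega_\alpha(t)\,dt/t\sim\omega_\alpha(\sigma)/\alpha$, the first four rows follow from (12).

Let $k\ge5$. The functions $\sqrt{q_\sigma}$ are bounded in the Sobolev space $W^{1,2}$ and converge to $\sqrt f$ in $L^2$. Hence

$$\mathcal I(f):=4\|\nabla\sqrt f\|_2^2\le\liminf_{\sigma\to0}\mathcal I(q_\sigma)<\infty .$$

Convexity of Fisher information gives $\mathcal I(q_\sigma)\le\mathcal I(f)$. So $\mathcal I(q_\sigma)\to\mathcal I(f)$, which is positive because $f$ is a probability density. Equation (12) gives the last row.

Finally, assume (11). Put $K_+=g(\overline{\Theta_+})$ and $U=\{y:e\cdot y>\max_{\partial\Theta_+}e\cdot g\}$. Regular points are dense in $\Theta_+$, so $U\cap K_+$ contains a ball. Every ray from this ball in the direction $e$ meets $\partial K_+$. Therefore $\mathcal H^{s-1}(U\cap\partial K_+)>0$.

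Each $y\in U\cap\partial K_+$ has a preimage in $\Theta_+$, and $g$ is not locally onto at any such preimage. All these preimages are thus critical, none is an indefinite fold, and $f(y)=0$. Since $g$ is Lipschitz, (G2) implies that $\mathcal H^{s-1}$-almost every such $y$ belongs to $\mathcal E_0$. As $a>0$ on $\mathcal E$, we conclude that $C_*>0$. □

For each prior, (11) is a nonempty condition on $g$ that is open in the uniform norm. By Lemma 9, when $d-s\le3$, the remainder $O(1/M)$ fails for almost every small cubic perturbation of any smooth model satisfying (11).

Theorem 14 also shows that (7) is attained in order. Suppose that $p$ vanishes near $\partial\Theta$ and that (11) holds. Then $\delta$ is bounded below on the support of $p$, and $\lambda\ge\hat\lambda$. By Lemma 10, the right side of (7) is $O(\varepsilon_M)$, which matches the true error.

## 4. Examples

### 4.1. Two unidentifiable parameters with a uniform prior

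Example 5.1 of [1], with unit weights, has $\theta$ uniform on $(0,1)^2$ and

$$g=\gamma(\theta_1+\theta_2)/\sigma_m,\qquad\gamma(u)=\xi^2u^3+e^{-|0.2-\xi|}u,$$

where $\sigma_m^2$ is the noise variance. The density $f$ is Lipschitz and is positive inside its support. It vanishes linearly at the endpoints, with absolute slopes $\sigma_m^2/\gamma'(0)^2$ and $\sigma_m^2/\gamma'(2)^2$.

Lemma 12 applies at both endpoints with $\alpha=2$. Away from them, the interior contributes $O(1)$ to $\mathcal I(q_\sigma)$. The exterior contributes $o(1)$, by (5) with $W=0$. The argument for (12) then gives

$$R\sim\frac{\sigma_m^2}4\left(\frac1{\gamma'(0)^2}+\frac1{\gamma'(2)^2}\right)\frac{\log M}M .$$

The error exceeds $O(1/M)$ here although the rank is constant. Some condition beyond constant rank, such as that of Corollary 6, is therefore needed.

### 4.2. Degenerate critical points

Let $g=\theta_1^j$ with the same prior, so that $f(x)=x^{1/j-1}/j$ on $(0,1)$. Apply Lemma 12 with $\alpha=1/j$ at zero and with $\alpha=1$ at one. As above,

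$$R\sim2c_1M^{-1/2}\quad(j=1),\qquad R\sim c_{1/j}M^{-1/(2j)}\quad(j\ge2).$$

The first case attains the order of the boundary term in (7). The second shows that no single exponent works for all models in Corollary 7.

### 4.3. A range that crosses itself

Let $\theta_1$ be standard normal, and let $\theta_2$ be independent and uniform on $(0,1)\cup(2,3)$. Put $g=(\theta_1,0)$ on the first strip and $g=(0,\theta_1)$ on the second. Conditioning on the strip gives

$$R=\tfrac12\log(1+1/M)-\operatorname{Ent}(\text{strip}\mid Y).$$

The event $|Y|\le\sigma$ has probability of order $\sigma$, and on it the posterior odds of the two strips are bounded above and below. Thus $R\le-cM^{-1/2}$ for large $M$. The function $\rho(x)=|x|$ is a flatness radius of the union of the two axes, so (8) is attained in order.

### 4.4. A bilinear model

Let $g(u,v)=uv^T$, with independent standard normal vectors $u,v\in\mathbb R^m$ and $m\ge5$. Then $r=2m-1<s=m^2$ and $\lambda=\min\{|u|,|v|\}$. The range is the singular cone of matrices of rank at most one. By scaling and compactness, it has a flatness radius $\rho(x)=c\|x\|_F$. All the moments in Corollary 6 are finite, so $R=O(1/M)$, although the rank is not constant.

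## 5. Conclusion

Under (A1) and (A2), the error of the Laplace formula is controlled without constant rank. It is bounded above through the $r$th singular value of the Jacobian and the regularity of the prior, and below through the flatness of the range. For generic smooth models on a box, it is governed by the definite folds and the excess dimension $d-s$. Four excess dimensions are exactly what is needed to guarantee the rate $1/M$ throughout that class.

Some cases remain open. When $C_*=0$, Theorem 14 gives only $R=o(\varepsilon_M)$. For unbounded priors and for $r<s$, we have proved bounds but have not computed a general leading coefficient.

## Appendix A. Proof of Lemma 9

We use the parametric transversality theorem [21, Chapter II]. Suppose a smooth family of maps is a submersion jointly in the point and the parameter. Then, for almost every parameter, the corresponding map is transverse to each member of a given finite collection of submanifolds.

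The maps in (G1) are submersions with respect to the linear coefficients of $P$. This proves (G1) for almost every $P$.

Next consider $(e,\theta,P)\mapsto(e,J(\theta),D^2g(\theta))$, which is a submersion. For fixed $e$, the condition $J^Te=0$ defines a linear subspace of codimension $d$. The pairs $(J,D^2g)$ in that subspace that fail the fold condition form a nowhere dense semialgebraic subset. The exceptional triples thus form a finite union of submanifolds of codimension at least $d+1$. For almost every $P$, the non-fold points of $\mathcal N$ consequently lie in finitely many manifolds of dimension at most $s-2$.

Finally, fix a face $\mathcal F$ of dimension $d'$. For unit vectors $e,e'$ and distinct points $\theta\in\Theta$ and $\theta'\in\mathcal F$, consider the equations

$$J(\theta)^Te=0,\qquad D(e'\cdot g|_{\mathcal F})(\theta')=0,\qquad g(\theta)=g(\theta').$$

These are $d+d'+s$ equations in $2(s-1)+d+d'$ variables. They are submersive in $P$, because cubic polynomials interpolate arbitrary values and gradients at two distinct points. For almost every $P$, the solutions form a manifold of dimension $s-2$, which is empty if $s=1$. Its projection to $\mathcal N$ is $\mathcal H^{s-1}$-null. This proves (G2). □

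## Appendix B. Proof of Lemma 10

Put $v=J(\theta)^Te$ and

$$E_u=\{(e,\theta)\in\mathbb S^{s-1}\times\overline\Theta:\ |v_i|D_i^{1/2}\le u\text{ for all }i\}.$$

If $\hat\lambda(\theta)\le u\le1$, then $(e,\theta)\in E_{Cu}$ for all $e$ in a spherical cap of measure at least $cu^{s-1}$. Since $k+s-1=d$, it suffices to bound $u^{-d}\int_{E_u}w$. The compact sets $E_u$ decrease to $E_0$, so it suffices to work in finitely many neighborhoods covering $E_0$.

At a point of $E_0$, let $\mathcal A=\{i:v_i=0\}$ and $\mathcal B=\{i:D_i=0\}$. Every index lies in $\mathcal A\cup\mathcal B$. By (G1), the functions $(v_i)_{i\in\mathcal A}$ and $(D_i)_{i\in\mathcal B}$ form part of a coordinate system. Choose a closed coordinate box on which $|v_i|$ for $i\notin\mathcal A$, and $D_i$ for $i\notin\mathcal B$, are bounded below. In this box, membership in $E_u$ implies

$$|v_i|\le Cu\quad(i\in\mathcal A\setminus\mathcal B),\qquad|v_i|\le uD_i^{-1/2}\quad(i\in\mathcal A\cap\mathcal B),\qquad0\le D_i\le Cu^2\quad(i\notin\mathcal A).$$

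The function $D_i^{-1/2}$ is integrable in $D_i$ near zero. So the volume is $O(u^{|\mathcal A|+2(d-|\mathcal A|)})$, which is $o(u^d)$ unless $|\mathcal A|=d$.

If $|\mathcal A|=d$, the coordinates are $(v,\tau)$, where $\tau\in\mathbb R^{s-1}$ includes $(D_i)_{i\in\mathcal B}$. Integrate first in $v$. Upper semicontinuity and the reverse Fatou lemma bound the upper limit of $u^{-d}\int_{E_u}w$ over the box by

$$C\int w(0,\tau)\prod_{i\in\mathcal B}D_i^{-1/2}\,d\tau ,$$

where the integral is restricted to $D_i>0$. The points $(0,\tau)$ parametrize a piece of $\mathcal N$. Summing these finitely many finite measures defines $\mathfrak n$. □

## Appendix C. Proof of Lemma 12

Write points near $y_0$ as $y=z+x\,\mathbf n(z)$, with $z\in\mathcal S$ and unit normal $\mathbf n$, and put $w=x/\sigma$. Fix a small neighborhood $U$ of $y_0$ on which $|x|<1$. Let

$$f_1=\zeta\,a\,x^{\alpha-1}\mathbf 1_{\{x>0\}},$$

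where the smooth cutoff $\zeta$ equals one on a larger neighborhood. Set $q_1=f_1*\varphi_\sigma$ and $q_2=q_\sigma-q_1\ge0$.

*Domination.* Near $\overline U$, we have $q_2\to b$ in $C^2$ and $q_2=b+O(\sigma^2)$. Taylor's formula for a nonnegative function then gives $|\nabla q_2|^2\le Cq_2$ on $U$. By the Cauchy–Schwarz inequality,

$$\frac{|\nabla q_\sigma|^2}{q_\sigma}\le\frac{|\nabla q_1|^2}{q_1}+C,\qquad\frac{|\nabla q_1|^2}{q_1}\le C\sigma^{-2}f_1*\varphi_{2\sigma} .$$

The coordinates $(z,x)$ are bi-Lipschitz, so

$$f_1*\varphi_{2\sigma}\le C\sigma^{\alpha-1}\int_0^\infty u^{\alpha-1}e^{-c(w-u)^2}\,du .$$

This is at most $C\sigma^{\alpha-1}e^{-cw^2}$ for $w\le1$, and at most $Cx^{\alpha-1}$ for $w\ge1$.

For $w\ge1$, integration over $B(y,\sigma/2)$ gives $q_1\ge cx^{\alpha-1}$. Also,

$$\nabla q_1(y)=\int\nabla\varphi_\sigma(y-y')\,\big(f_1(y')-f_1(y)\big)\,dy' .$$

On $B(y,x/2)$ we have $|\nabla f_1|\le Cx^{\alpha-2}$, so this ball contributes $O(x^{\alpha-2})$. Its complement contributes at most

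$$C\sigma^{-1}e^{-cw^2}\big(f_1*\varphi_{2\sigma}(y)+f_1(y)\big)\le Cx^{\alpha-2}.$$

We have shown that, on $U$,

$$\frac{|\nabla q_\sigma|^2}{q_\sigma}\le\begin{cases}C+C\sigma^{\alpha-3}e^{-cw^2},&w\le1,\\ Cx^{\alpha-3},&w\ge1.\end{cases} \tag{C.1}$$

*The case $\alpha<2$.* Fix $z$ and $w$. Dominated convergence in the rescaled normal coordinates gives

$$\sigma^{1-\alpha}q_1\to a(z)\Phi_\alpha(w),\qquad\sigma^{2-\alpha}\nabla q_1\to a(z)\Phi_\alpha'(w)\,\mathbf n(z).$$

Moreover, $\sigma^{2-\alpha}\nabla q_2\to0$. The limit of $\sigma^{1-\alpha}q_2$ is zero if $\alpha<1$, is $b(z)$ if $\alpha=1$, and is infinite if $\alpha>1$ and $b(z)>0$. If $b(z)=0$, then $\nabla b(z)=0$, so $q_2=O(\sigma^2)$ and the limit is zero.

With respect to $d\mathcal H^{s-1}(z)\,dw$, the measure $\nu_\sigma$ has density

$$(1+O(|x|))\,\frac{|\sigma^{2-\alpha}\nabla q_\sigma|^2}{\sigma^{1-\alpha}q_\sigma} .$$

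By (C.1), this is at most $C(1+|w|)^{\alpha-3}$ on $U$, which is integrable in $w$. Its pointwise limit integrates in $w$ to $\kappa_\alpha(a(z),b(z))$. Dominated convergence proves the claim.

*The case $\alpha=2$.* By (C.1), the region $x\le\sigma$ has $\nu_\sigma$-measure $O(1/\log(1/\sigma))$. In the remaining region, put $x=\sigma^\tau$ with $0<\tau<1$. With respect to $d\mathcal H^{s-1}(z)\,d\tau$, the density of $\nu_\sigma$ is

$$(1+O(x))\,x\,|\nabla q_\sigma|^2/q_\sigma,$$

which is bounded by (C.1).

For fixed $z$ and $\tau$, we have $x\to0$ and $\sigma/x\to0$. Since $f_1$ is Lipschitz, it follows that $q_1/x\to a(z)$ and $\nabla q_1\to a(z)\mathbf n(z)$. If $b(z)>0$, the density tends to zero. If $b(z)=0$, then $q_2=O(x^2)$ and $\nabla q_2\to0$, so the density tends to $a(z)$. Dominated convergence completes the proof. □

## References

[1] Q. Long, M. Scavino, R. Tempone, S. Wang, A Laplace method for under-determined Bayesian optimal experimental designs, Computer Methods in Applied Mechanics and Engineering 285 (2015) 849–876.

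[2] K. Chaloner, I. Verdinelli, Bayesian experimental design: a review, Statistical Science 10 (1995) 273–304.

[3] N. G. Polson, On the expected amount of information from a non-linear model, Journal of the Royal Statistical Society, Series B 54 (1992) 889–895.

[4] B. S. Clarke, A. R. Barron, Jeffreys' prior is asymptotically least favorable under entropy risk, Journal of Statistical Planning and Inference 41 (1994) 37–60.

[5] Q. Long, M. Scavino, R. Tempone, S. Wang, Fast estimation of expected information gains for Bayesian experimental designs based on Laplace approximations, Computer Methods in Applied Mechanics and Engineering 259 (2013) 24–39.

[6] S. Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge University Press, 2009.

[7] C. Schillings, B. Sprungk, P. Wacker, On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems, Numerische Mathematik 145 (2020) 915–971.

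[8] M. Doumbouya, A. Vidard, O. Zahm, Certified Bayesian optimal experimental design: from expected information gain to signal-to-noise ratio, arXiv:2609.32282 (2026).

[9] I. Weiner, High-SNR Capacity of AWGN Channels with Generic Alphabet Constraints, Ph.D. thesis, Harvard University, 2017.

[10] N. Brosse, A. S. Dalalyan, Boundary-layer asymptotics for Gaussian-smoothed singular measures, arXiv:2607.04514 (2026).

[11] I. Glazer, Y. I. Hendel, S. Sodin, Integrability of pushforward measures by analytic maps, arXiv:2202.12446 (2022).

[12] I. A. Ibragimov, R. Z. Has'minskii, Statistical Estimation: Asymptotic Theory, Springer, 1981.

[13] V. V. Prelov, Asymptotic behavior of the capacity of a continuous channel with large smooth noise, Problemy Peredachi Informatsii 16 (2) (1980) 3–17.

[14] A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, Information and Control 2 (1959) 101–112.

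[15] V. I. Bogachev, E. D. Kosov, G. I. Zelenov, Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality, Transactions of the American Mathematical Society 370 (2018) 4401–4432.

[16] D. Barber, F. Agakov, The IM algorithm: a variational approach to information maximization, Advances in Neural Information Processing Systems 16 (2003).

[17] Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Mathematics 1834, Springer, 2004.

[18] L. Ambrosio, N. Fusco, D. Pallara, Functions of Bounded Variation and Free Discontinuity Problems, Oxford University Press, 2000.

[19] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Mathematical Journal 84 (1996) 497–540.

[20] G. Comte, J.-M. Lion, J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, Illinois Journal of Mathematics 44 (2000) 884–888.

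[21] M. Golubitsky, V. Guillemin, Stable Mappings and Their Singularities, Springer, 1973.

[22] H. Whitney, Differentiable even functions, Duke Mathematical Journal 10 (1943) 159–160.
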